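# The Spread of Equilibria in Transportation Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with one vehicle type, all Wardrop equilibria have the same total delay. This fails when regular and autonomous vehicles share the roads, and we ask by how much. We call the ratio between the total delays of the worst and the best equilibrium the *spread*. Suppose that the delay on road $i$ is a function of degree at most $\sigma$ of $k_ix+y$, where $x$ and $y$ are the regular and autonomous flows, and that $k_i\in[k_-,k_+]$. We determine the exact worst-case spread, over all networks and fixed demands, for every $k_-$, $k_+$ and $\sigma\ge1$. Unlike the price of anarchy, it is bounded in terms of $\sigma$ and the heterogeneity $h=k_+/k_-$ alone. It equals $h^{\sigma/2}$ up to an explicit threshold and is strictly larger beyond it. We also find the worst case for the total delay of one vehicle type, which for affine delays is $\sqrt h$ when $h\le4$ and $1+h/4$ otherwise. When all origin-destination pairs have the same vehicle mix, we find the exact worst case for any number of types and any capacities that depend continuously on the mix. Heterogeneity alone gives no bound for an individual origin-destination pair, or for three types with arbitrary demands.

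## I. INTRODUCTION

*Smart* vehicles can keep shorter headways than *regular* ones, so the capacity of a road depends on who drives on it. Lazar, Coogan and Pedarsani [1] model this by letting one regular vehicle congest road $i$ as much as $k_i$ smart vehicles. They call $k_i$ the degree of asymmetry, and they use it to bound the price of anarchy, which compares the worst equilibrium with the social optimum.

In one of their lower-bound examples, the social optimum is itself an equilibrium. The whole loss there comes from which equilibrium the drivers reach. This cannot happen with one vehicle type, and it matters even to a planner with no interest in the optimum, since forecasts are usually made by computing a single equilibrium. We therefore ask: **how far apart can the costs of two equilibria of the same network be?**

We call the largest such ratio the *spread*. Let delays have degree at most $\sigma$, let $k_i\in[k_-,k_+]$, and put $h=k_+/k_-$ and $H=h^{\sigma/2}$. Name the two types so that $k_-k_+\ge1$. Our main result gives the worst-case spread over all networks and demands as the supremum of an explicit function of one variable. This value is $H$ if and only if

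$$\sqrt{k_-k_+}\,(H-\sigma-1)\le H+\sigma-1. \tag{1}$$

For the two classes of affine networks studied in [1], the worst-case spread is thus exactly $k$ when $k_i\in[1/k,k]$, and it is $\sqrt k$ when $k_i\in[1,k]$ precisely if $k\le9$. We also determine how much the total delay of each type can vary.

For networks in which every origin-destination pair has the same vehicle mix, we allow any number of types and nonlinear capacity models. The worst-case spread is then $\kappa^\sigma$, where $\kappa$ measures how far the roads are from admitting one common conversion rate between vehicle types.

Section II places these results in the literature. Section III gives the model and shows what cannot be bounded. The upper bounds are proved in Section IV and matched in Section V, and Section VI concludes.

## II. PREVIOUS WORKS

With one vehicle type, equilibrium delays are unique [5]. Mehr and Horowitz [4], whose work is closest to ours, extend uniqueness of the social cost to mixed autonomy when all $k_i$ are equal. They show by a numerical example that it fails otherwise. Bıyık et al. [6] study the best equilibrium on parallel roads under a different delay model.

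To our knowledge, the only earlier bounds on the spread for unequal $k_i$ are those implied by the price of anarchy. For $k_i\in[1/k,k]$ and affine delays, [1] gives $4/(4-k)$ when $k<4$. With $\xi=\sigma(\sigma+1)^{-1-1/\sigma}$, the sequel [2] gives $k^\sigma/(1-\xi)$, and also $1/(1-k\xi)$ when $k\xi<1$. The affine bounds are extended to more types in [3]. None of these tends to $1$ as $h\to1$.

A related literature studies the sensitivity of single-type equilibria. Uniform scaling of demand is treated in [7], [8]. Kleer and Schäfer [9] treat perturbed delay functions, with bounds that grow with the network. Cheng and Jiang [10] compare approximate with exact equilibria. We compare two exact equilibria of one game.

Our upper bounds add weighted variational inequalities and then argue road by road. This is the method of Correa et al. [11] and, in primal-dual form, of Bilò [12]. Here it requires a separate weight for each type in each equilibrium. Merging the types into one flow is an idea used in [2], [4]. The separation argument in Example 2 is modeled on the duality in von Neumann's growth model [13].

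## III. MOTIVATION AND MATHEMATICAL FORMULATION

### A. Motivation

We start from Example 2 of [1] and add a side route.

**Example 1.** Fix $h>1$ and let $k=\sqrt h$. Roads 1 and 2 lead from $o$ to $d$, with delays $kx+y$ and $x+ky$. A third route consists of a road from $o$ to $v$ with delay $1$ and a road from $v$ to $d$ with delay $x+y$. One unit of each type travels from $o$ to $d$. In addition, $\eta\in(0,k-1)$ units of local smart traffic travel from $v$ to $d$.

In one equilibrium, the regular traffic takes road 2 and the smart traffic from $o$ takes road 1. Both have delay $1$, and the local traffic has delay $\eta$.

In another, $\varepsilon=(k-1-\eta)/(k+2)$ units of each type take the third route. The other regular traffic takes road 1, and the other smart traffic from $o$ takes road 2. All three routes have delay $k(1-\varepsilon)=1+\eta+2\varepsilon$, and the local traffic has delay $\eta+2\varepsilon$. The ratio of the two local delays is unbounded as $\eta\to0$.

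Now replace the local traffic by $\eta^{-2}$ units of a third type, each counting as $\eta^3$ smart vehicles on every road. The delays are unchanged. The first equilibrium has total delay $2+1/\eta$, and the second has total delay at least $2\varepsilon/\eta^2$. The conversion rates involving the third type are extreme, but each is as uniform across roads as before.

This proves the following.

**Proposition 1.** *Let $h>1$, and consider affine networks in which the conversion rate between any two types varies across roads by a factor of at most $h$. With two types, the delays of one origin-destination pair in two equilibria can differ by an arbitrarily large factor. With three types, so can the total delays of the network.*

We therefore study aggregate delays, either with two types or with a restriction on the demand.

### B. Congestion Game Overview

A finite directed network carries nonatomic traffic of $m$ types. Each origin-destination pair has a fixed demand of each type. A routing $z$ places a flow vector $z_i=(z_i^1,\dots,z_i^m)$ on road $i$, and every vehicle there experiences the delay

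$$c_i(z_i)=f_i(g_i(z_i)).$$

The *load function* $g_i:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$ is continuous, positive away from $0$, and homogeneous of degree one. Equivalently, the load is the total flow divided by a positive capacity that depends continuously on the vehicle mix.

**Definition 1.** For a real $\sigma\ge1$, a function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ has *degree at most $\sigma$* if it is continuous, nondecreasing, and satisfies $f(tu)\le t^\sigma f(u)$ for all $t\ge1$ and $u\ge0$.

Throughout, every $f_i$ has degree at most $\sigma$. This includes all polynomials of degree at most $\sigma$ with nonnegative coefficients.

A routing is an *equilibrium* if all traffic uses paths of minimum delay. The cost of type $j$ is $C^j(z)=\sum_i c_i(z_i)z_i^j$, and the social cost is $C=\sum_jC^j$.

**Definition 2.** The *spread* is the least $\rho\ge1$ such that $C(z)\le\rho C(\bar z)$ for all equilibria $z,\bar z$. The *spread of type $j$* is defined in the same way with $C^j$.

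### C. Asymmetry and Heterogeneity

**Definition 3.** For $0<k_-<k_+$, the class $\mathcal C(k_-,k_+,\sigma)$ consists of all two-type games with loads $g_i(x,y)=k_ix+y$ and $k_i\in[k_-,k_+]$. Its *heterogeneity* is $h=k_+/k_-$.

Exchanging the names of the types replaces $k_i$ by $1/k_i$, after a constant is absorbed into $f_i$, and preserves $h$. So we may assume $k_-k_+\ge1$.

For other capacity models we use the following measure.

**Definition 4.** For a finite family $\mathcal G$ of load functions and $w\in\mathbb R^m_{>0}$, let

$$\kappa(w)=\max_{g\in\mathcal G}\ \max_{g(v)=g(\bar v)=1}\frac{\langle w,\bar v\rangle}{\langle w,v\rangle},\qquad \kappa=\inf_{w}\kappa(w).$$

If a vehicle of type $j$ is counted as $w_j$ standard vehicles, then $\kappa(w)$ is the largest factor by which the mix can change the capacity of a road. For loads $k_ix+y$ with extreme values $k_-$ and $k_+$, we have $\kappa(\omega,1)=\max(k_+/\omega,\omega/k_-)$, and hence $\kappa=\sqrt h$.

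**Definition 5.** The demand has a *common mix* if the share $\pi_j$ of each type $j$ is the same for all origin-destination pairs.

Every network with a single origin-destination pair has a common mix.

## IV. BOUNDING THE SPREAD

### A. Preliminaries

Fix two equilibria $z$ and $\bar z$, with road delays $\ell_i$ and $\bar\ell_i$. Each type uses shortest paths, so the variational inequality [15] holds for every type $j$ separately:

$$\sum_i\ell_i(\bar z_i^j-z_i^j)\ge0,\qquad \sum_i\bar\ell_i(z_i^j-\bar z_i^j)\ge0. \tag{2}$$

We will use Bernoulli's inequality,

$$\sigma t\le t^\sigma+\sigma-1\qquad(t\ge0), \tag{3}$$

and two elementary facts.

**Lemma 1.** *If $f$ has degree at most $\sigma$ and $u,\bar u\ge0$, there are $a,b\ge0$ with $f(u)=au^\sigma+b$ and $f(\bar u)=a\bar u^\sigma+b$.*

*Proof.* If $u=\bar u$, take $a=0$. If $u>\bar u$, the solution is

$$a=\frac{f(u)-f(\bar u)}{u^\sigma-\bar u^\sigma},\qquad b=\frac{f(\bar u)u^\sigma-f(u)\bar u^\sigma}{u^\sigma-\bar u^\sigma},$$

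and both are nonnegative by Definition 1. ∎

An inequality on one road that is linear in $(\ell_i,\bar\ell_i)$ therefore needs checking only for $f(u)=1$ and $f(u)=u^\sigma$.

**Lemma 2.** *Let $\phi(t)=-a_1t^{\sigma+1}+a_2t^\sigma+a_3t+a_4$ with $a_2,a_3\ge0$. If $\phi(t_0)=\phi'(t_0)=0$ for some $t_0>0$, then $\phi\le0$ on $(0,\infty)$.*

*Proof.* The function $\phi'(t)/t^\sigma$ is nonincreasing, so $t_0$ is a global maximizer. ∎

### B. Common Vehicle Mix

**Theorem 1.** *Consider a game with any number of types and with load functions from $\mathcal G$.*

*(a) For any demand and any $w\in\mathbb R^m_{>0}$, any two equilibria satisfy $\sum_jw_jC^j(z)\le\kappa(w)^\sigma\sum_jw_jC^j(\bar z)$.*

*(b) If the demand has a common mix, the spread is at most $\kappa^\sigma$.*

*Proof.* Take any $K>\kappa(w)^\sigma$ and put $\gamma=\sigma K/(K-1)$. On a given road, let $q=\langle w,z_i\rangle$ and $\bar q=\langle w,\bar z_i\rangle$. We claim that

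$$(\ell-K\bar\ell)\,\bar q\le\gamma(\ell-\bar\ell)(q-\bar q). \tag{4}$$

This is clear for $f=1$, so let $f(u)=u^\sigma$. By continuity we may assume $q,\bar q>0$. Put $L=\ell/\bar\ell$ and $t=q/\bar q$. Definition 4 gives $L/K\le t^\sigma\le KL$, and (4) reads $L-K\le\gamma(L-1)(t-1)$.

If $L\ge1$, use $\sigma(t-1)\ge\ln t^\sigma\ge\ln(L/K)\ge1-K/L$ to obtain

$$\gamma(L-1)(t-1)\ge\frac{K(L-1)(L-K)}{(K-1)L}=L-K+\frac{(L-K)^2}{(K-1)L}.$$

If $L<1$, then (3) gives $\sigma(t-1)\le KL-1\le L(K-1)$, so

$$\gamma(L-1)(t-1)\ge-KL(1-L)\ge-K(1-L)\ge L-K.$$

This proves (4).

By (2), the right side of (4) has nonpositive sum over the roads. Using (2) once more,

$$\sum_i\ell_iq_i\le\sum_i\ell_i\bar q_i\le K\sum_i\bar\ell_i\bar q_i.$$

Letting $K\downarrow\kappa(w)^\sigma$ proves (a).

At an equilibrium, all vehicles of an origin-destination pair have the same delay. With a common mix this gives $C^j=\pi_jC$. The factor $\langle w,\pi\rangle$ then cancels in (a), and taking the infimum over $w$ proves (b). ∎

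### C. Arbitrary Demands

Without a common mix, Theorem 1 gives the factor $h^{\sigma/2}$ only for one particular weighting of the two types. We now treat the other weightings.

Let $H=h^{\sigma/2}$. For $T\in(1,H]$, define $R=R(T)>1$ by

$$R^{1/\sigma}\Big(1-\frac1R\Big)=h\,T^{-1/\sigma}\Big(1-\frac1T\Big). \tag{5}$$

The left side increases from $0$ to $\infty$ with positive derivative, so $R(T)$ is well defined and smooth. Since $T^{2/\sigma}\le h$, we have $R\ge T$, with equality at $T=H$. Write $\tau=T^{1/\sigma}$ and $r=R^{1/\sigma}$. For $\theta\ge0$, define

$$F_\theta(T)=\frac{\tau+\theta}{\tau/R+\theta/T},\qquad \Gamma(\theta)=\sup_{1<T\le H}F_\theta(T),\qquad \theta^*=\sqrt h\,\frac{H-\sigma-1}{H+\sigma-1}.$$

Note that $T\le F_\theta(T)\le R$ and $F_\theta(H)=H$. Condition (1) says that $1/k_-\ge\theta^*$.

**Theorem 2.** *Let $k_-k_+\ge1$, and consider any game in $\mathcal C(k_-,k_+,\sigma)$.*

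*(a) The spread is at most $\Gamma(1/k_-)$. If (1) holds, it is at most $H$.*

*(b) The spread of each type is at most $\Gamma(0)$.*

For the proof, multiply all regular flows by $k_-$. In these *normalized units* the loads are $k_ix+y$ with $k_i\in[1,h]$. Put

$$C_\theta(z)=\sum_i\ell_i(\theta x_i+y_i).$$

The cost of the smart vehicles is $C_0$. The social cost is $C_\theta$ with $\theta=1/k_-\le\sqrt h$. The next lemma reduces a bound on $C_\theta$ to four inequalities in one variable.

**Lemma 3.** *Let $\theta,\alpha,\beta,\gamma\ge0$ and $1\le\alpha-\beta\le\rho$. Define*

$$\begin{aligned}S(t)&=\beta t-(\alpha-1)t^{\sigma+1}, & \bar S(t)&=\alpha t^\sigma-\rho-\beta,\\ N(t)&=-\gamma t(t^\sigma-1), & \bar N(t)&=(\gamma+\theta)t^\sigma-\gamma-\theta\rho.\end{aligned}$$

*Suppose that, for all $t>0$ and $k\in[1,h]$,*

$$\text{(i) } S+\bar N/k\le0,\quad\text{(ii) } \bar S+N/k\le0,\quad\text{(iii) } S+\bar S\le0,\quad\text{(iv) } N+\bar N\le0.$$

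*Then $C_\theta(z)\le\rho C_\theta(\bar z)$. Moreover, (ii) holds whenever $\bar S+N/h\le0$ and $\gamma\le\rho+\beta$.*

*Proof.* Add to $C_\theta(z)-\rho C_\theta(\bar z)$ the four nonnegative sums in (2), with weights $\alpha,\beta$ for the smart type and $\gamma+\theta,\gamma$ for the regular type. Each road then contributes

$$E=y\,[\beta\bar\ell-(\alpha-1)\ell]+\bar y\,[\alpha\ell-(\rho+\beta)\bar\ell]-\gamma x(\ell-\bar\ell)+\bar x\,[(\gamma+\theta)\ell-(\gamma+\theta\rho)\bar\ell].$$

It suffices to show $E\le0$. For $f=1$ this follows from $1\le\alpha-\beta\le\rho$.

For $f(u)=u^\sigma$, continuity and homogeneity let us assume $kx+y=t>0$ and $k\bar x+\bar y=1$. Then

$$E=\Big(\frac yt\,S+\frac{kx}{t}\cdot\frac Nk\Big)+\Big(\bar y\,\bar S+k\bar x\cdot\frac{\bar N}k\Big).$$

Each bracket is a convex combination, so (i)–(iv) give $E\le0$.

For the last claim, if $t\ge1$ then $N\le0$, so $N/k\le N/h$. If $t<1$, then $\bar S+N/k\le\alpha t^\sigma+\gamma(1-t^\sigma)-(\rho+\beta)\le0$. ∎

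*Proof of Theorem 2.* Let $\theta\in[0,\sqrt h]$. We show that

$$C_\theta(z)\le\rho\,C_\theta(\bar z) \tag{6}$$

holds with $\rho=H$ if $\theta\ge\theta^*$, and with $\rho=F_\theta(T)$ for some $T\in(1,H]$ otherwise. This gives (a), and also (b) for smart vehicles. The case $\theta=0$ does not use $k_-k_+\ge1$, so exchanging the types gives (b) for regular vehicles.

We treat three cases and then interpolate. Throughout, write $\phi=S+\bar N$ and $\psi=\bar S+N/h$. Both have the form required by Lemma 2.

**CASE 1: $\theta=\sqrt h$.** Theorem 1(a) with $w=(\sqrt h,1)$ gives (6) with $\rho=H$.

**CASE 2: $H\le\sigma+1$ and $\theta=0$.** Let $\rho=H$, $r=\sqrt h$ and $D=2(H-1)$. Choose

$$\alpha=\frac{(\sigma+1)H-1}{D},\qquad\beta=\frac{H(\sigma+1-H)}{D},\qquad\gamma=\frac{\sigma Hr}{D}.$$

Then $\alpha-\beta=(H+1)/2\in[1,\rho]$ and $\rho+\beta=H(H+\sigma-1)/D$. We have

$$\begin{aligned}D\phi(t)&=-((\sigma-1)H+1)t^{\sigma+1}+\sigma Hr(t^\sigma-1)+H(\sigma+1-H)t,\\ D\psi(t)&=((\sigma+1)H-1)t^\sigma-H(H+\sigma-1)-(\sigma H/r)\,t(t^\sigma-1).\end{aligned}$$

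Substituting $r^\sigma=H$ shows that both functions and their derivatives vanish at $t=r$. By Lemma 2, $\phi\le0$ and $\psi\le0$.

*Condition (i).* For $t\ge1$ we have $\bar N\ge0$, so $S+\bar N/k\le\phi\le0$. For $t<1$, the inequality $\beta\le\alpha-1$ gives

$$S+\bar N/k\le(\beta t-\gamma/h)(1-t^\sigma).$$

This is nonpositive, because $\beta\le\gamma/h$ is the weighted AM–GM inequality $r^\sigma+\sigma/r\ge\sigma+1$.

*Condition (ii).* The inequality $\gamma\le\rho+\beta$ is (3) at $t=r$.

*Condition (iii).* Expanding gives

$$D(S+\bar S)=(H-1)(t+1)(t^\sigma-H)-\sigma H(t-1)(t^\sigma-1).$$

This is nonpositive if $t^\sigma\le H$. Otherwise put $s=t^{\sigma/2}>1$. Then

$$(H-1)(s^2-H)=H(s-1)^2-(s-H)^2\le H(s-1)^2.$$

Since $\tanh$ is increasing and concave on $[0,\infty)$,

$$\frac{s-1}{s+1}=\tanh\frac{\sigma\ln t}{4}\le\sigma\tanh\frac{\ln t}{2}=\sigma\,\frac{t-1}{t+1}.$$

Together these give $(H-1)(t+1)(s^2-H)\le\sigma H(t-1)(s^2-1)$, as required.

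*Condition (iv).* Here $N+\bar N=-\gamma(t-1)(t^\sigma-1)\le0$.

**CASE 3: $H>\sigma+1$ and $0\le\theta\le\theta^*$.** For $T\in[\sigma+1,H]$, set

$$\rho=F_\theta(T),\qquad\alpha=\rho\,\frac{(\sigma+1)R-1}{R(R+\sigma-1)},\qquad\beta=0,\qquad\gamma=\frac{\rho\sigma h}{r(R+\sigma-1)}.$$

To choose $T$, consider the continuous function

$$\Delta(T)=(\gamma+\theta)T-(\sigma+1)(\gamma+\theta\rho).$$

At the endpoints,

$$\Delta(\sigma+1)=(\sigma+1)\theta(1-\rho)\le0,\qquad\Delta(H)=\sigma H(\theta^*-\theta)\ge0.$$

Fix $T$ with $\Delta(T)=0$, taking $T=H$ if $\theta=\theta^*$.

Direct substitution gives $\psi(r)=\psi'(r)=0$. Next, using (5) in the second identity,

$$\frac{\phi(\tau)}{T}=-(\alpha-1)\tau+\gamma\Big(1-\frac1T\Big)+\theta\Big(1-\frac\rho T\Big),$$

$$\frac{\tau\psi(r)}{R}=\alpha\tau-\frac{\rho\tau}{R}-\gamma\Big(1-\frac1T\Big).$$

These sum to $\tau+\theta-\rho(\tau/R+\theta/T)=0$, so $\phi(\tau)=0$. Also $\tau\phi'(\tau)=(\sigma+1)\phi(\tau)-\Delta(T)=0$. By Lemma 2, $\phi\le0$ and $\psi\le0$.

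Concavity gives $(1+\sigma)^{1-1/\sigma}\le1+\sigma(1-1/\sigma)=\sigma$, and therefore

$$\tau\ge(\sigma+1)^{1/\sigma}\ge1+1/\sigma. \tag{7}$$

From $\phi'(\tau)=0$, (7) and $\tau^2\le h$, we get

$$\alpha-1=\frac{\sigma(\gamma+\theta)}{(\sigma+1)\tau}\ge\frac{\gamma}{\tau^2}\ge\frac\gamma h>0. \tag{8}$$

Furthermore $\alpha\le\rho$, because $R(R+\sigma-1)-((\sigma+1)R-1)=(R-1)^2$. It remains to check the four conditions.

*Condition (i).* Since $S\le0$, we have $S+\bar N/k\le\phi/k\le0$.

*Condition (ii).* The derivative of $(1-1/R)/(R+\sigma-1)$ in $R$ has the sign of $\sigma-(R-1)^2$, which is nonpositive for $R\ge\sigma+1$. Using (5), then $R\ge T\ge\sigma+1$, and then (3),

$$\frac\gamma\rho=\frac{\sigma\tau}{1-1/T}\cdot\frac{1-1/R}{R+\sigma-1}\le\frac{\sigma\tau}{T+\sigma-1}\le1.$$

*Condition (iii).* By (8), $S\le N/h$, so $S+\bar S\le\psi\le0$.

*Condition (iv).* We have

$$N+\bar N=\theta(t^\sigma-\rho)-\gamma(t-1)(t^\sigma-1),$$

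which is nonpositive if $t^\sigma\le\rho$. Otherwise $t>\tau$, since $\rho\ge T$. The equation $\Delta(T)=0$ gives

$$\gamma T\ge\gamma(T-\sigma-1)=\theta((\sigma+1)\rho-T)\ge\sigma\theta T.$$

Thus $\gamma\ge\sigma\theta$, and (7) gives $\gamma(t-1)\ge\theta$. Hence $N+\bar N\le\theta(1-\rho)\le0$.

This proves (6) with $\rho=F_\theta(T)$, and with $\rho=H$ when $\theta=\theta^*$.

Finally, the three cases give (6) with $\rho=H$ at both $\theta=\max(0,\theta^*)$ and $\theta=\sqrt h$. For fixed $\rho$, inequality (6) is affine in $\theta$, so it holds on the whole interval between them. ∎

## V. TIGHTNESS OF THE BOUNDS

### A. Examples

**Example 2.** Let $\mathcal G$ be a finite family of load functions with $\kappa>1$. Consider the compact set

$$V=\{\bar v-\kappa v:\ g\in\mathcal G,\ g(v)=g(\bar v)=1\}\subset\mathbb R^m.$$

We claim that $0$ lies in its convex hull. If not, some $w\in\mathbb R^m$ satisfies $\langle w,\bar v\rangle<\kappa\langle w,v\rangle$ for all these pairs. Taking $\bar v=v$ on each coordinate axis shows that $w>0$. Compactness then gives $\kappa(w)<\kappa$, a contradiction.

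By Carathéodory's theorem, there are at most $m+1$ such triples $(g_i,v_i,\bar v_i)$ and weights $\lambda_i>0$ with

$$\sum_i\lambda_i\bar v_i=\kappa\sum_i\lambda_iv_i.$$

Take this vector as the demand between two nodes. Join them by parallel roads with delays $(g_i(z_i)/\lambda_i)^\sigma$. The routing $\bar z_i=\lambda_i\bar v_i$ gives every road delay $1$, and the routing $z_i=\kappa\lambda_iv_i$ gives every road delay $\kappa^\sigma$. Both are equilibria, so the spread is at least $\kappa^\sigma$.

**Example 3.** We use normalized units. For $T\in(1,H]$, equation (5) gives

$$\nu(T):=\frac{1-1/T}{1-1/R}=\frac{r\tau}{h}\in(0,1].$$

The continuous function $\nu$ is injective. Indeed, if $T_1<T_2$ gave the same value, the first expression would force $R_1<R_2$, contradicting the second. So $\nu(T)$ is rational for a dense set of $T$. Fix such a $T$ and write $\nu(T)=n_A/n_B$ with positive integers $n_A\le n_B$.

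One unit of regular traffic travels from $o$ to $d$ and has two disjoint paths:

- The upper path has $n_A$ *A-roads*, each with delay $((hx+y)/h)^\sigma$, and one road with constant delay $n_B-n_A$.
- The lower path has $n_B$ *B-roads*, each with delay $((x+y)/\tau)^\sigma$.

Every A-road and B-road has its own two endpoints, and the pieces of each path are joined by roads of zero delay.

In addition, $n_B\tau$ units of smart traffic travel between two new nodes $o'$ and $d'$. Roads of zero delay lead from $o'$ to the tail of every A-road and B-road, and from the head of each to $d'$. These give the regular traffic no new path. Every smart path contains at least one A-road or B-road.

In the routing $z$, the regular traffic takes the upper path, and the smart traffic is divided equally among the B-roads, using one each. All A-roads and B-roads have delay $1$, and both regular paths have delay $n_B$. So $z$ is an equilibrium.

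In the routing $\bar z$, the regular traffic takes the lower path, and the smart traffic is divided equally among the A-roads. Each B-road has delay $1/T$. Each A-road carries $n_B\tau/n_A=h/r$ and has delay $1/R\le1/T$. The upper path has delay

$$n_B-n_A(1-1/R)=n_B/T,$$

the same as the lower path. So $\bar z$ is an equilibrium too. For every $\theta\ge0$,

$$\frac{C_\theta(z)}{C_\theta(\bar z)}=\frac{n_B\tau+\theta n_B}{n_B\tau/R+\theta n_B/T}=F_\theta(T).$$

In the original units, the A-roads have degree of asymmetry $k_+$, and all other roads can be given degree $k_-$.

These examples match the upper bounds and give the main result.

**Theorem 3.** *Let $\sigma\ge1$ and $k_-k_+\ge1$.*

*(a) The supremum of the spread over $\mathcal C(k_-,k_+,\sigma)$ is $\Gamma(1/k_-)$. It equals $H$ if (1) holds and exceeds $H$ otherwise.*

*(b) The supremum of the spread of either type over this class is $\Gamma(0)$. It equals $H$ if $H\le\sigma+1$. Otherwise it is the root $R>1$ of*

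$$R^{1/\sigma}(1-1/R)=h\,\sigma(\sigma+1)^{-1-1/\sigma}.$$

*(c) Over games with $m$ types, loads from a finite family $\mathcal G$, delays of degree at most $\sigma$ and a common mix, the largest spread is $\kappa^\sigma$.*

*Two origin-destination pairs suffice in (a) and (b), and $m+1$ parallel roads suffice in (c).*

*Proof.* Part (c) follows from Theorem 1 and Example 2, the lower bound being trivial if $\kappa=1$. The two suprema in (a) and (b) follow from Theorem 2, Example 3 and the continuity of $F_\theta$. For the regular type in (b), exchange the types in Example 3.

If (1) holds, Theorem 2 bounds the supremum in (a) by $H$, and $T=H$ attains it. For the converse, logarithmic differentiation of (5) at $T=R=H$ gives

$$\frac{d\ln R}{d\ln T}=-\frac{H-\sigma-1}{H+\sigma-1},\qquad\text{and hence}\qquad\frac{d\ln F_\theta}{d\ln T}=\frac{\theta-\theta^*}{\theta+\sqrt h}.$$

If $\theta<\theta^*$, then $F_\theta(T)>H$ for $T$ slightly below $H$.

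For (b), note that $F_0(T)=R(T)$. The right side of (5) increases up to $T=\sigma+1$ and decreases afterwards. So the best choice is $T=\min(H,\sigma+1)$. ∎

### B. Discussion

For affine delays, (5) gives $R=1+h(T-1)/T^2$, and (1) becomes $\sqrt h\le2+1/k_-$. Theorem 3 then yields the following values.

| Affine setting | Worst-case ratio between equilibria |
|---|---|
| Social cost, $k_i\in[1/k,k]$ | $k$ |
| Social cost, $k_i\in[1,k]$ | $\sqrt k$ for $k\le9$, strictly more for $k>9$ |
| Social cost, common mix | $\sqrt h$ |
| Cost of one type | $\sqrt h$ for $h\le4$, and $1+h/4$ for $h\ge4$ |

The gain over the price of anarchy bounds can be large. Take $k_i\in[2,3]$, a range around the value $2.5$ suggested in [1]. For $\sigma=1$, the bounds of [1], [2] limit the spread to $4$, while the exact worst case is $\sqrt{1.5}\approx1.22$. For the common choice $\sigma=4$, they give about $174$, while the exact worst case is $2.25$.

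Theorem 3(c) also covers the second capacity model of [2], in which a smart vehicle platoons only behind another smart vehicle. Suppose all roads have the same degree of asymmetry $k>1$, so that the load is

$$g(x,y)=(x+y)\big(k-(k-1)a^2\big),\qquad a=\frac{y}{x+y}.$$

Let $\lambda=2\sqrt k/(\sqrt k+1)$. Then

$$\lambda(kx+y)-g(x,y)=(k-1)(x+y)(a-\lambda/2)^2.$$

Hence $kx+y\le g\le\lambda(kx+y)$, which gives $\kappa\le\lambda$. Conversely, the unit-load vector with $a=\lambda/2$ is $1/\lambda$ times a convex combination of the unit-load vectors $(1/k,0)$ and $(0,1)$. So $\kappa(w)\ge\lambda$ for every $w$.

With a common mix, the worst-case spread in this model is therefore exactly $\lambda^\sigma$. It exceeds $1$ even though all roads have the same asymmetry, and it stays below $2^\sigma$ for every $k$. The constant $\lambda$ appears in [14] as a bound on the capacity gained by rearranging vehicles on one road.

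## VI. CONCLUSIONS

For two vehicle types with linear loads and delays of degree at most $\sigma$, we have determined exactly how much the social cost, and the cost of each type, can differ between two equilibria. Both ratios are bounded in terms of $\sigma$ and the variation of the asymmetry across roads, however large the asymmetry itself is. One computed equilibrium thus predicts aggregate delay within a known factor, although it can be arbitrarily wrong about one origin-destination pair.

For more types or nonlinear loads, our answer is exact when the demand has a common mix. For arbitrary demands in those settings, Theorem 1(a) gives the upper bound $\kappa(1,\dots,1)^\sigma$, and the exact value remains open.
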